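\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\1{\mathbf{1}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sparse Dueling Bandits with Optimal Dependence on the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dueling bandit, a learner observes noisy comparisons between pairs of $n$ arms. We study identification of the Borda winner in the model of Jamieson, Katariya, Deshpande and Nowak, where the winner differs from each close rival mainly in its performance against $k$ opponents. Their bound for discarding a rival with partial gap $D$ is $nk^2/D^2$ times a logarithm of $n$. We reduce the dependence on $k$ from quadratic to nearly linear. At error probability $\delta$, the expected cost of the sparse comparison becomes
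\[
\frac{nk}{D^2}\,\log\Big(e+\frac{k}{\log(1/\delta)+D}\Big)\log\frac1\delta ,
\]
apart from an iterated logarithm for adapting to unknown gaps. A lower bound shows that this rate, including both displayed logarithms, is optimal whenever it is below the cost of ignoring sparsity. Sparsity therefore helps up to $k$ of order $n/\log n$, where the earlier guarantee stopped at $\sqrt n$. We also extend the permitted level of approximate sparsity from $1/3$ to every constant below $1$, which is the exact limit.
\end{abstract}

\section{INTRODUCTION}

A dueling bandit \citep{yue} models learning from relative judgments: the learner names two arms and is told, with noise, which one is preferred. We consider the task of finding the Borda winner, the arm most likely to beat a random opponent, with as few duels as possible.

For general preferences this task is essentially ordinary best-arm identification. An arm whose score is $\Delta$ below the best costs about $\Delta^{-2}$ duels to discard \citep{jkdn,heckel}. That is wasteful when two leading arms behave alike against nearly all opponents, because a random opponent then says little about which is better. \citet{jkdn} captured this situation by a sparsity assumption with a parameter $k$ and designed the SECS algorithm for it. Under exact sparsity their main theorem replaces $\Delta^{-2}$ by $(k^2/n)\Delta^{-2}$, up to logarithms, which is a gain only for $k\ll\sqrt n$. To our knowledge this is still the best bound in their model, and no matching lower bound is known.

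We show that the right factor is $k/n$ times a specific logarithm. The saving comes from not trying to locate all of the informative opponents. Large discrepancies are cheap to detect and are sought everywhere, while the total effect of the small ones is estimated from a random subsample.

Our contributions are the following.
\begin{itemize}
\item An algorithm that, under the hypotheses of \citet{jkdn}, improves $k^2$ to at most $k\log(ek)$ and replaces their logarithm in $n$ and the gaps by an iterated logarithm (Theorem~\ref{thm:upper}).
\item A lower bound inside the sparse model, for prescribed gaps, that matches the expected number of duels up to that iterated logarithm (Theorem~\ref{thm:lower}).
\item The exact range of approximate sparsity that can be exploited. The algorithm works for every tail parameter $\gamma<1$, and no such guarantee exists at $\gamma=1$.
\end{itemize}
The results are theoretical, and we have not optimized constants.

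\section{PROBLEM SETUP}

There are $n\ge3$ arms. In a duel, arm $i$ beats arm $j$ with probability $p_{i,j}=1-p_{j,i}$, independently of the past. The Borda score of arm $i$ is $s_i=\frac1{n-1}\sum_{j\ne i}p_{i,j}$. We assume that it has a unique maximizer, labeled $1$ in the analysis, and write $\Delta_j=s_1-s_j$.

Fix $k\in[n-2]$. The \emph{discrepancies} of an ordered pair $(i,j)$ are $y_\omega=p_{i,\omega}-p_{j,\omega}$ for $\omega\notin\{i,j\}$. Let $\Omega$ index the $k$ discrepancies of largest magnitude, with a fixed rule for ties. Define the \emph{partial gap} and the \emph{tail} by
\[
D_{i,j}=2p_{i,j}-1+\sum_{\omega\in\Omega}y_\omega,\qquad
T_{i,j}=\max_{S\cap\Omega=\emptyset,\ |S|\le k}\ \sum_{\omega\in S}|y_\omega| ,
\]
and put $D_j=D_{1,j}$. The following model is that of \citet{jkdn}, whose theorem takes $\gamma=1/3$.

\begin{definition}
Arm $j>1$ is \emph{$(\gamma,k)$-sparse} if $T_{1,j}\le\gamma D_j$. For $R\in(0,1]$, the class $\cP(\gamma,k,R)$ consists of the matrices $P=[p_{i,j}]$ in which every suboptimal arm $j$ is $(\gamma,k)$-sparse or has $\Delta_j\ge R$.
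\end{definition}

If $T_{1,j}=0$, we call arm $j$ \emph{exactly sparse}, and then $D_j=(n-1)\Delta_j$. It follows that every $(\gamma,k)$-sparse arm has $D_j>0$. The learner knows $\gamma$, $k$ and $R$. An algorithm is \emph{$\delta$-PAC} on a class if, for each matrix in the class, it stops almost surely and returns the winner with probability at least $1-\delta$. We write $\tau$ for its number of duels.

Dueling an arm against a uniformly random opponent produces a reward with mean $s_i$. Through this \emph{Borda reduction}, any best-arm algorithm applies \citep{evendar,karnin}, including those from the recent resolution of the gap-entropy conjecture \citep{aronow,yao}. These refine the logarithmic factors but retain the term $\sum_j\Delta_j^{-2}$. Sparse rows also appear in the work of \citet{saad26}, whose target is the Condorcet winner.

The closest later result is due to \citet{saad23}. They assume that the rows of the matrix are ordered coordinatewise, and pay $n/\|P_{1,\cdot}-P_{j,\cdot}\|_2^2$ for arm $j$, times several logarithms. For an exactly sparse arm this is already $O(nk/D_j^2)$ up to logarithms. Under their assumption, however, the sign of any one discrepancy decides a comparison. In $\cP(\gamma,k,R)$ discrepancies can cancel, so their sum has to be estimated.

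For a $k$-sparse Gaussian mean vector with equally sampled coordinates, the minimax squared error for the sum is of order $k^2\log(1+n/k^2)$ times the noise variance \citep{collier}. This suggests that the factor $k^2$ comes with sampling all opponents equally, as SECS does. With adaptive sampling, \citet{leevaliant} determined the cost of estimating the fraction of positive coins when the two types of coin are separated by a known margin. Our discrepancies have no margin and can occupy many scales, which produces the logarithm in our rate.

\section{MOTIVATION}\label{sec:motivation}

Our examples and our lower bound use one family of matrices. Call arms $1,\dots,m$ \emph{contenders} and the arms of $G=\{m+1,\dots,n\}$ \emph{references}. Given rows $\theta_1,\dots,\theta_m\in[-\frac1{16},\frac1{16}]^G$, define $P(\theta)$ by
\begin{equation}\label{eq:family}
p_{j,\omega}=\tfrac58+\theta_{j,\omega}\qquad(j\le m,\ \omega\in G),
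\end{equation}
with all duels within a group fair. Every contender outscores every reference by at least $1/16$, and the contenders are ranked by the sums of their rows.

\subsection{The Role of the Partial Gap}\label{sec:examples}

On $\cP(1/3,k,R)$, the bound that \citet[Appendix~B]{jkdn} derive for SECS is a constant times
\begin{equation}\label{eq:secs}
\sum_{j>1}\min\Big\{\max\Big\{\frac1{R^2}\log\frac{n}{\delta R^2},\ \frac{nk^2}{D_j^2}\log\frac{n^2k^2}{\delta D_j^2}\Big\},\ \frac1{\Delta_j^2}\log\frac{n}{\delta\Delta_j^2}\Big\},
\end{equation}
where only the last expression is relevant for an arm that is not sparse. Their Theorem~2 is printed with $(n-1)\Delta_j$ substituted for $D_j$. The substitution is valid for exactly sparse arms, but the first example below shows that it fails in general. We therefore take \eqref{eq:secs} as the benchmark.

Both examples have $m=2$, $\theta_2=0$ and $R=1/16$. They rest on the same observation. If two matrices of the form \eqref{eq:family} have different winners and differ entrywise by $O(\epsilon)$, then each duel contributes $O(\epsilon^2)$ to the relative entropy. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ duels are needed to succeed on both with probability $2/3$.

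\emph{The partial gap cannot be replaced by the full gap.} Let $k=1$, let $n$ be large, and take $\theta_1=(3,1,\dots,1)/n$. Arm $2$ is $(1/3,1)$-sparse, with $D_2=3/n$ and $\Delta_2=1/(n-1)$. Exchanging the two contenders shows that $\Omega(n^2)$ duels are needed. The substituted bound would give $O(n\log n)$.

\emph{The partial gap is of no use at $\gamma=1$.} Let $2k\le n-2$. Let $x$ have $k$ entries equal to $1/32$, another $k$ equal to $-1/32$, and zeros elsewhere. Take $\theta_1=x\pm\epsilon(1,\dots,1)$ with $0<\epsilon<1/64$. The two signs give different winners. In both cases the losing contender has partial gap $k(1/32+\epsilon)$ and tail $k(1/32-\epsilon)$, so it is $(1,k)$-sparse. The partial gap stays above $k/32$ as $\epsilon\to0$, yet $\Omega(\epsilon^{-2})$ duels are needed, as many as the Borda reduction uses.

\subsection{Sampling at Several Scales}

The following heuristic explains our rate. Suppose that all $k$ discrepancies have magnitude about $a$, and that we want their sum to within $D$. Inspecting one opponent costs about $a^{-2}$ duels. Inspecting all of them costs $n/a^2$, which equals $nk^2/D^2$ at the smallest relevant magnitude $a=D/k$.

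Now inspect only a random fraction $q$ of the opponents and reweight by $1/q$. The variance is about $ka^2/q$, so $q=\min\{1,ka^2/D^2\}$ suffices. The cost $qn/a^2$ is then at most $nk/D^2$, whatever the value of $a$. When the magnitudes are mixed, we pay this once for each dyadic scale from $D/k$ up to the point where $q$ or $a$ reaches $1$. At confidence $1-e^{-v}$ the fraction $q$ is multiplied by $v$, and the number of scales is of order $\log(e+k/(v+D))$. This leads us to define, for $v\ge1$,
\begin{equation}\label{eq:h}
\begin{gathered}
f_v(x)=\frac{nk}{x^2}\log\Big(e+\frac{k}{v+x}\Big),\\
h_j(v)=\begin{cases}\min\big\{\Delta_j^{-2},\,\max\{R^{-2},f_v(D_j)\}\big\}&\text{if $j$ is $(\gamma,k)$-sparse},\\[2pt] \Delta_j^{-2}&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}

\subsection{Lower Bound in the Sparse Model}

Every term in \eqref{eq:h} is necessary, even for an algorithm that is promised exact sparsity.

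\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le k\le n-2$, $2\le m\le n/2$, $R\le1/16$, $\delta\le1/10$ and $d_2,\dots,d_m\in(0,2^{-14}k]$. For every algorithm that is $\delta$-PAC on $\cP(0,k,R)$, there is a matrix $P$ in this class with the following properties. Arms $2,\dots,m$ are exactly sparse with $d_j/2\le D_j\le3d_j/2$, arms $j>m$ have $\Delta_j\ge1/16$, and
\[
\E_P[\tau]\ \ge\ c\,\log\frac1\delta\ \sum_{j>1}h_j\big(\log\tfrac1\delta\big),
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard matrices divide each partial gap evenly among the scales. The main step is to show that a duel cannot be informative about many scales at once.

\section{ALGORITHM AND ANALYSIS}

The algorithm has three layers: an estimator of the partial gap, a test built from it, and an elimination scheme built from the test. The guarantee for the estimator requires no assumption on $P$.

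\begin{proposition}\label{prop:est}
Let $\kappa\in(0,1]$, $\eta>0$ and $u\ge1$. There is a procedure that, given any pair $(i,j)$, uses at most $C_\kappa\,u f_u(\eta)$ duels and returns $\widehat D$ such that, with probability at least $1-e^{-u}$,
\[
|\widehat D-D_{i,j}|\le(1+\kappa)T_{i,j}+\eta .
\]
\end{proposition}

The procedure is constructed in Appendix~\ref{app:upper}. It trades precision against sampling rate as in multilevel Monte Carlo \citep{giles} and precision sampling \citep{andoni}. It abandons uninformative coordinates early, as do \citet{malloy} and \citet{leevaliant}.

Fix $\gamma<1$, set $\kappa=(1-\gamma)/2$, and let $v\ge1$ be a parameter. For $r\ge1$ put $\epsilon_r=2^{-r/2}$, and let $\eta_r$ be the unique solution of $f_v(\eta_r)=2^r$. The test $W_r(i,j)\in\{0,1\}$ is computed from fresh duels as follows.
\begin{enumerate}
\item Duel each of $i$ and $j$ against $\lceil24v2^r\rceil$ random opponents. Let $\widehat s$ be the difference of their winning frequencies.
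\item Compute $\widehat D$ by Proposition~\ref{prop:est} with $\eta=\eta_r$ and $u=11v$.
\item Return $1$ if $\widehat s>\epsilon_r$. Also return $1$ if $2\epsilon_r<R$, $\widehat s\ge-\epsilon_r$ and $\widehat D>\eta_r$ all hold. Otherwise return $0$.
\end{enumerate}

The model only constrains pairs that contain the winner, so these tests need not be transitive. We adapt exponential-gap elimination \citep{karnin} by choosing a pivot that wins \emph{tests} against most active arms, whatever its Borda score. The pivot is found by Median Elimination \citep{evendar}. Given $N$ arms with rewards in $[0,1]$, that procedure makes $O(N\epsilon^{-2}\log(1/\beta))$ pulls and, with probability at least $1-\beta$, returns an arm whose mean is within $\epsilon$ of the largest.

\begin{algorithm}[h]
Input $k$, $R$, $\gamma$, $\delta$, and $v\in[1,\log(1/\delta)]$. Set $A_1=[n]$ and $r=1$.\\
\While{$|A_r|>1$}{
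Set $m_r=\lceil v^{-1}\log(2r^2/\delta)\rceil$.\\
Define a pull of $i\in A_r$ to be $W_r(i,J)$, with $J$ uniform on $A_r\setminus\{i\}$.\\
Choose a pivot $i_r$ by Median Elimination on $A_r$ with $\epsilon=1/200$ and $\beta=e^{-10m_r}$.\\
For each $j\in A_r\setminus\{i_r\}$, run $W_r(i_r,j)$ a total of $100m_r$ times.\\
Form $A_{r+1}$ by removing each $j$ for which more than half of these runs return $1$.\\
$r\leftarrow r+1$.
}
Return the remaining arm.
\caption{Pivot Elimination $\mathrm{PE}(\delta,v)$}
\end{algorithm}

The final algorithm interleaves independent runs, following the parallel simulation of \citet{chenli}. Run $0$ is $\mathrm{PE}(\delta,1)$, and run $i\ge1$ is $\mathrm{PE}(2^{-i}\delta,\log(1/\delta))$. Run $i$ receives one of every $2^{i+1}$ duels. The first answer produced is returned.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\gamma\in[0,1)$, $k\in[n-2]$, $R\in(0,1]$, $\delta\le1/10$ and $P\in\cP(\gamma,k,R)$. Put
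\[
H(v)=\sum_{j>1}h_j(v)\,\log\frac{\log(e\,h_j(v))}{\delta}.
\]
There is a constant $C_\gamma$, depending only on $\gamma$, such that:
\begin{enumerate}
\item[(a)] with probability at least $1-\delta$, the algorithm returns the Borda winner and $\tau\le C_\gamma H(1)$;
\item[(b)] $\E_P[\tau]\le C_\gamma H(\log(1/\delta))$.
\end{enumerate}
\end{theorem}

Since $f_1(D)=O(nk\log(ek)/D^2)$, the bound in (a) is at most a constant times \eqref{eq:secs} on every matrix in $\cP(1/3,k,R)$. The gain can be polynomial. Suppose that there are $n/2$ exactly sparse rivals with $D_j$ of constant order, that $k=\sqrt n$, and that $R$ and $\delta$ are constant. Then \eqref{eq:secs} and the cost of the Borda reduction are both $\Omega(n^3)$, while (a) gives $O(n^{5/2}\log n\log\log n)$.

Part (b) matches Theorem~\ref{thm:lower} up to a constant whenever $\log(1/\delta)\ge\log\log(e\max_jh_j)$. For larger $\delta$ they differ by at most this iterated logarithm, and we do not determine the exact cost of not knowing the gaps. The optimality is in the worst case over matrices with prescribed gaps, in the range of Theorem~\ref{thm:lower}. Particular matrices can be easier.

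\appendix

\section{Proof of Lower Bound}\label{app:lower}

In this appendix, $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\kl$ for the Bernoulli relative entropy and use $\kl(p,q)\le(p-q)^2/(q(1-q))$. The first lemma is Lemma~1 of \citet{kaufmann}, with pairs of arms in the role of arms.

\begin{lemma}\label{lem:change}
Suppose that an algorithm is $\delta$-PAC on two matrices $P$ and $P'$ with different winners, where $\delta\le1/10$. Let $N_{i,j}$ count its duels between $i$ and $j$. Then
\[
\sum_{i<j}\E_P[N_{i,j}]\kl(p_{i,j},p'_{i,j})\ge\kl(1-\delta,\delta)\gtrsim\log(1/\delta).
\]
\end{lemma}

The second lemma bounds the information in a single coin whose bias has a random scale.

\begin{lemma}\label{lem:coin}
Let $0<\rho\le1/2$, let $L\ge1$ be an integer, and let $0<2^La\le1/32$. Put $\Theta=\{\pm2^\ell a:1\le\ell\le L\}$. Let $\pi_\pm$ give mass $1-\rho$ to $0$ and mass $\frac{\rho}{2L}(1\pm a/\theta)$ to each $\theta\in\Theta$, so that $\pi_\pm$ has mean $\pm\rho a$. Draw $\theta\sim\pi_\pm$ and observe Bernoulli$(5/8+\theta)$ variables up to a bounded stopping time $t$. The laws $Q_\pm$ of the observed string satisfy
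\[
\KL(Q_-,Q_+)\lesssim(\rho a)^2\Big(1+\frac1{\rho L}\Big)\E_{Q_-}[t].
\]
\end{lemma}

\begin{proof}
Let $\P_\theta$ be the law for fixed $\theta$. Let $Z_{\theta,s}$ be its likelihood ratio with respect to $\P_0$ after $s$ observations, and put $Z_\theta=Z_{\theta,t}$. Since $\sum_{\theta\in\Theta}1/\theta=0$, the densities $M_\pm=dQ_\pm/d\P_0$ satisfy
\[
M_+-M_-=\frac{\rho a}{L}\sum_{\theta\in\Theta}\frac{Z_\theta-1}{\theta},\qquad
M_+\ge\frac12+\frac{\rho}{4L}\sum_{\theta\in\Theta}Z_\theta .
\]
We have $\KL(Q_-,Q_+)\le\E_0[(M_+-M_-)^2/M_+]$. Split the first sum according to whether $Z_\theta\le3$, and apply Cauchy--Schwarz to each part. Use $M_+\ge1/2$ for the part with $Z_\theta\le3$ and $M_+\ge\frac\rho{4L}\sum Z_\theta$ for the other. This gives
\begin{equation}\label{eq:split}
\KL(Q_-,Q_+)\lesssim\frac{(\rho a)^2}{L}\sum_{\theta\in\Theta}\frac{\E_0[(Z_\theta-1)^2\1_{Z_\theta\le3}]}{\theta^2}
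+\frac{(\rho a)^2}{\rho L}\sum_{\theta\in\Theta}\frac{\P_\theta(Z_\theta>3)}{\theta^2}.
\end{equation}
By the Hellinger--KL inequality and Wald's identity,
\[
\E_0[(Z_\theta-1)^2\1_{Z_\theta\le3}]\le8\,\E_0[(\sqrt{Z_\theta}-1)^2]\le8\kl(\tfrac58,\tfrac58+\theta)\E_0[t]\lesssim\theta^2\E_0[t].
\]
So the first sum in \eqref{eq:split} is $\lesssim L\,\E_0[t]$.

For the second sum, let $t'$ be the minimum of $t$, $\lceil\theta^{-2}\rceil$ and the first $s$ with $Z_{\theta,s}\ge2$. Up to time $t'$, the $\P_0$-martingale $Z_{\theta,s}$ has increments of size at most $6|\theta|$. In particular $Z_{\theta,t'}<3$, and hence
\[
\P_\theta(Z_\theta>3)\le\P_\theta(t'<t)=\E_0[Z_{\theta,t'}\1_{t'<t}]\le3\,\P_0(Z_{\theta,t'}\ge2)+3\,\P_0(\theta^2t>1).
\]
Burkholder's inequality bounds the fourth moment of a centered martingale by a constant times the second moment of its sum of squared increments. Thus $\P_0(Z_{\theta,t'}\ge2)\le\E_0[(Z_{\theta,t'}-1)^4]\lesssim\E_0[(\theta^2t')^2]$. As $\theta^2t'\le\min\{2,\theta^2t\}$, we obtain
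\[
\P_\theta(Z_\theta>3)\lesssim\E_0[\min\{1,\theta^4t^2\}].
\]
Because $\Theta$ is dyadic, $\sum_{\theta\in\Theta}\min\{\theta^{-2},\theta^2t^2\}\lesssim t$. So the second sum in \eqref{eq:split} is $\lesssim\E_0[t]$, with no factor $L$. Finally, $\E_0[t]\le2\E_{Q_-}[t]$ because $\pi_-$ gives mass at least $1/2$ to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $u=\log(1/\delta)$ and $N=|G|=n-m\ge n/2$. We use matrices \eqref{eq:family} with $\theta_1=0$. Such a matrix belongs to $\cP(0,k,R)$ whenever one row has a strictly largest sum and differs from each other row in at most $k$ places. We may assume that $\E_P[\tau]<\infty$ for all the candidate hard matrices below.

\medskip\noindent\textbf{Step 1: The term involving $R$.}
Take any such $P$ with winner $1$, and any $j>1$. Put $\lambda=(\Delta_j+R)/(7/8-s_j)\le1$, and define $P'$ by $p'_{j,\omega}=p_{j,\omega}+\lambda(7/8-p_{j,\omega})$ for all $\omega\ne j$. Arm $j$ now has score $s_1+R$, and the other scores decrease. Hence $P'\in\cP(0,k,R)$. Only duels involving $j$ are affected, and their probabilities move by at most $5(\Delta_j+R)$. Apply Lemma~\ref{lem:change} and sum over $j$, which counts each duel at most twice:
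\begin{equation}\label{eq:Rterm}
\E_P[\tau]\gtrsim u\sum_{j>1}\min\{\Delta_j^{-2},R^{-2}\}.
\end{equation}
For $j>m$ the summand equals $h_j(u)$. For $2\le j\le m$, $h_j(u)$ is the larger of this summand and $\min\{\Delta_j^{-2},f_u(D_j)\}$, where $\Delta_j=D_j/(n-1)$. It therefore suffices to find a matrix of our form, with the required gaps, for which
\begin{equation}\label{eq:goal}
\E_P[\tau]\gtrsim u\sum_{j=2}^m\min\{n^2/d_j^2,\,f_u(d_j)\}.
\end{equation}
Let $N_j$ count the duels between contender $j$ and $G$, so that $\tau\ge\sum_{j=2}^mN_j$.

\medskip\noindent\textbf{Step 2: The case $k\le2^{28}u$.}
Here $f_u(d_j)\lesssim nk/d_j^2$. Let $k_0=\lfloor\min\{k,N\}/2\rfloor\ge k/6$, and fix $G_0\subset G$ of size $k_0$. For $2\le j\le m$, let $\theta_j$ equal $-d_j/k_0$ on $G_0$ and $0$ elsewhere. Then $D_j=d_j$.

Fix $j$, and choose the $k_0$ references in $G\setminus G_0$ with the fewest expected duels against $j$. Together they receive at most $(2k_0/N)\E_P[N_j]$ such duels in expectation. Raising $\theta_j$ to $2d_j/k_0$ on these references gives a matrix in the class with winner $j$. Lemma~\ref{lem:change} yields $(k_0/N)(d_j/k_0)^2\E_P[N_j]\gtrsim u$. Summing over $j$ proves \eqref{eq:goal}.

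\medskip\noindent\textbf{Step 3: A prior for the case $k>2^{28}u$.}
For row $j$ we use the laws $\pi_\pm$ of Lemma~\ref{lem:coin} with
\[
\rho=\frac{k}{4N},\qquad a=\frac{4d_j}{k},\qquad
L=\Big\lfloor\log_2\Big(2^{-7}\min\Big\{\sqrt{\frac ku},\frac k{d_j}\Big\}\Big)\Big\rfloor .
\]
The minimum is at least $2^{14}$, so $L\ge7$ and $L\gtrsim\log(e+k/(u+d_j))$. Also $\rho\le1/2$, $\rho a=d_j/N$, and $2^La\le\frac1{32}\min\{1,d_j/\sqrt{ku}\}$.

Call row $j$ \emph{good} if it has at most $k/2$ nonzero entries and its sum lies in $[-3d_j/2,-d_j/2]$. Draw its entries independently from $\pi_-$. The support size has mean $k/4$ and exceeds $k/2$ with probability at most $e^{-k/12}$. The sum has mean $-d_j$ and variance at most $2^{-12}d_j^2/u$, and each term has magnitude at most $d_j/(32u)$. By Bernstein's inequality, it leaves the required interval with probability at most $2e^{-11u}$. So the row is good with probability at least $1-\delta$.

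Let $\Pi$ be the prior under which rows $2,\dots,m$ are drawn independently in this way, each conditioned on being good. Every matrix in its finite support belongs to the class, has winner $1$, and has the required gaps.

\medskip\noindent\textbf{Step 4: The cost of one row.}
Fix $j$ and put $B=\lfloor4\E_\Pi[N_j]\rfloor$. Under $\Q_\pm$, draw the rows other than $j$ as in $\Pi$, and draw row $j$ from $\pi_\pm^{\otimes N}$ without conditioning. Let $\mathcal E$ be the event that the algorithm returns arm $1$ with $N_j\le B$. Markov's inequality gives $\Q_-(\mathcal E)\ge(1-\delta)(3/4-\delta)\ge1/2$. Under $\Q_+$, the row $-\theta_j$ is good with probability at least $1-\delta$, and in that case the matrix is in the class with winner $j$. Hence $\Q_+(\mathcal E)\le2\delta$, and
\begin{equation}\label{eq:klE}
\kl(\Q_-(\mathcal E),\Q_+(\mathcal E))\ge\tfrac12\log\frac1{8\delta}\gtrsim u .
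\end{equation}

We bound the left side by reducing to single coins, in the spirit of \citet{leevaliant}. Generate all outcomes in advance, on one tape for each pair of arms. Let $X$ consist of the algorithm's random seed and all tapes except those of the pairs $(j,\omega)$, $\omega\in G$. Then $X$ has the same law under $\Q_-$ and $\Q_+$, and the $N$ excepted tapes are independent of $X$ and of one another.

Given $X$, the reading of these $N$ tapes, cut off after $B$ bits in total, is a finite deterministic decision tree. Its leaf and $X$ determine whether $\mathcal E$ occurs. The probability of a leaf is the product, over $\omega$, of the probability that tape $\omega$ starts with the string read from it. The log-likelihood ratio is therefore a sum of $N$ single-tape terms.

Given $X$ and all tapes but $\omega$, the number $t_\omega$ of bits read from tape $\omega$ is a bounded stopping time for that tape. So Lemma~\ref{lem:coin} bounds the conditional $\Q_-$-expectation of the term for $\omega$. Since $\sum_\omega t_\omega\le B$, data processing and \eqref{eq:klE} give
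\[
u\lesssim\frac{d_j^2}{N^2}\Big(1+\frac{4N}{kL}\Big)B .
\]
Hence $\E_\Pi[N_j]\gtrsim u\min\{n^2,nkL\}/d_j^2$. Summing over $j$ shows that \eqref{eq:goal} holds on average over $\Pi$, and therefore for some matrix in its support.
\end{proof}

\section{Proof of Upper Bound}\label{app:upper}

We first construct the estimator of Proposition~\ref{prop:est}. Fix a pair $(i,j)$ and add two zero coordinates to its discrepancies, so that $y\in[-1,1]^n$. A \emph{query} to $\omega$ duels both $i$ and $j$ against $\omega$ and returns the difference of the outcomes. A query to an added coordinate returns $0$. By Hoeffding's inequality, the average of $t$ queries deviates from $y_\omega$ by $z$ or more with probability at most $2e^{-tz^2/2}$. Define
\[
\nu(\mu)=\#\{\omega:|y_\omega|>\mu\},\qquad F(\mu)=\sum_{|y_\omega|>\mu}y_\omega .
\]
Choose $\varepsilon$, the reciprocal of an integer, with $(1+12\varepsilon)(1+\varepsilon)^2\le1+\kappa$. Put
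\[
\zeta=\varepsilon^2,\qquad K=11/\varepsilon,\qquad \alpha=e^{-K}k/n .
\]
In this appendix, $\lesssim$ hides constants that depend only on $\kappa$. We will use the following Chernoff bound. If $X_1,X_2,\dots\in[0,b]$ are independent and $\sum_s\E X_s\le M$, then
\begin{equation}\label{eq:chernoff}
\P\Big(\sum_s X_s\ge2M+bz\Big)\le e^{-z},
\end{equation}
because $\E e^{X_s/b}\le1+2\E X_s/b$.

\begin{lemma}\label{lem:gate}
For $a>0$ and $0<\beta\le1/e$, there is a test $\mathrm{Gate}(a,\beta)$ on one coordinate, with value $y$, such that:
\begin{enumerate}
\item[(i)] it always makes $\lesssim a^{-2}\log(1/\beta)$ queries, and if $a\ge1$ it rejects without a query;
\item[(ii)] if $|y|\le a$, it accepts with probability at most $\beta$ and makes $\lesssim a^{-2}$ queries in expectation;
\item[(iii)] if $|y|\ge(1+\zeta)a$, it rejects with probability at most $\exp(-Ky^2/a^2)$.
\end{enumerate}
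\end{lemma}

\begin{proof}
The case $a\ge1$ is trivial since $|y|\le1$. Otherwise let $t=\lceil64K/(\zeta a)^2\rceil$, and let $B$ be the least positive integer with $2^B\ge\log(1/\beta)$. For $b=1,\dots,B$, average $2^bt$ fresh queries, and stop and reject if the average has magnitude at most $(1+\zeta/2)a$. Accept if no batch rejects. This gives (i).

If $|y|\le a$, batch $b$ is passed with probability at most $\exp(-2^b)$, which gives (ii). If $|y|\ge(1+\zeta)a$, rejection requires a deviation of at least $\zeta|y|/4$. Its probability is at most $\sum_{b\ge1}2\exp(-2^{b+1}Ky^2/a^2)\le\exp(-Ky^2/a^2)$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\mu>0$, $u\ge1$ and $\Lambda=\log(e+\min\{k/u,1/\mu\})$. There is a procedure that always makes $\lesssim nu\Lambda/(k\mu^2)$ queries and has the following property. If $\nu(\mu)\le3k$, then with probability at least $1-e^{-u}$ its output satisfies
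\begin{equation}\label{eq:sum}
|\widehat F-F(\mu)|\le2\varepsilon k\mu+\sum_{\mu<|y_\omega|<(1+\zeta)\mu}|y_\omega| .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $u\le k$ with failure probability $e^{-4u}$. Indeed, for $u>k$ we can then take the median of $m=\lceil u/k\rceil$ independent runs with parameter $k$. It fails with probability at most $2^me^{-2km}\le e^{-u}$ and has the stated cost.

So let $u\le k$. Put $\sigma=c_1\mu\sqrt{k/u}$, where $c_1\le\varepsilon/8$ is a constant fixed below. Let $a_\ell=2^\ell\mu$, and let $L$ be the least $\ell\ge0$ with $a_\ell\ge\sigma$. For $0\le\ell\le L$ put $b_\ell=\min\{a_\ell,\sigma\}$ and $q_\ell=b_\ell^2/\sigma^2$. Thus $q_0\le\dots\le q_L=1$.

Treat each coordinate $\omega$ independently. Draw $U_\omega$ uniformly from $[0,1]$, and do the following for $\ell=L,L-1,\dots,0$.
\begin{itemize}
\item If $U_\omega>q_\ell$, stop with $Y_\omega=0$.
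\item Otherwise run $\mathrm{Gate}(a_\ell,2^{-\ell-1}\alpha)$. If it accepts, take the average $\bar y$ of $\lceil b_\ell^{-2}\rceil$ fresh queries and stop with $Y_\omega=\bar y/q_\ell$.
\end{itemize}
If all gates reject, set $Y_\omega=0$. The output is $\widehat F=\sum_\omega Y_\omega$. We add a cap on the number of queries at the end of the proof.

For the analysis, imagine that all gates are run. Let $J_\omega$ be the highest accepting level, with $J_\omega=-1$ if there is none, and let $S=\{\omega:J_\omega\ge0\}$. Since $U_\omega$ is independent of $J_\omega$, the variables $Z_\omega=Y_\omega-y_\omega\1_{\omega\in S}$ are independent and have mean zero. Write $x_\ell=|y_\omega|/a_\ell$. Lemma~\ref{lem:gate} gives
\begin{equation}\label{eq:labels}
\P(\omega\in S)\le\alpha\ \text{ if }|y_\omega|\le\mu,\qquad
\P(J_\omega\le\ell)\le e^{-x_\ell^2/4}\ \text{ if }0\le\ell<L\text{ and }x_\ell\ge4 .
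\end{equation}
The second bound holds because gate $\ell+1$ must reject.

\medskip\noindent\emph{Selection error.} Let
\[
E=\sum_{|y_\omega|\le\mu}\1_{\omega\in S}+\sum_{|y_\omega|\ge(1+\zeta)\mu}\frac{|y_\omega|}{\mu}\1_{\omega\notin S}.
\]
Each coordinate in the first sum contributes a factor of at most $1+\alpha e^K=1+k/n$ to $\E e^{KE}$. By Lemma~\ref{lem:gate}(iii) at level $0$, each coordinate in the second contributes at most $1+e^{Kx_0-Kx_0^2}\le2$. Hence $\E e^{KE}\le e^k2^{3k}\le e^{4k}$, and $\P(E>\varepsilon k)\le e^{-7k}$. When $E\le\varepsilon k$,
\begin{equation}\label{eq:selection}
\Big|\sum_{\omega\in S}y_\omega-F(\mu)\Big|\le\varepsilon k\mu+\sum_{\mu<|y_\omega|<(1+\zeta)\mu}|y_\omega| .
\end{equation}

\medskip\noindent\emph{Sampling error.} Put $t_0=\min\{\mu,\sigma\}/\sigma^2$. Condition on $J_\omega=\ell\ge0$ and write $\bar y=y_\omega+b_\ell\xi$, so that $\P(|\xi|\ge z)\le2e^{-z^2/2}$. If $\ell=L$, then $Z_\omega=\sigma\xi$ and $t_0\sigma\le1$, so $\E[Z_\omega^2e^{t_0|Z_\omega|}\mid J_\omega=L]\le C\sigma^2$. Here and in the next display, $C$ is absolute.

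If $\ell<L$, then $b_\ell=a_\ell<\sigma$ and $t_0\le q_\ell/a_\ell$. With probability $q_\ell$ the coordinate is measured, and then $|Z_\omega|\le(a_\ell/q_\ell)(x_\ell+|\xi|)$. Otherwise $|Z_\omega|=a_\ell x_\ell$. Thus
\[
\E[Z_\omega^2e^{t_0|Z_\omega|}\mid J_\omega=\ell]\le\frac{a_\ell^2}{q_\ell}\E\big[(x_\ell+|\xi|)^2e^{x_\ell+|\xi|}\big]+a_\ell^2x_\ell^2e^{x_\ell}\le C\sigma^2e^{2x_\ell}.
\]
Consider the sum $\sum_{0\le\ell<L}\P(J_\omega=\ell)e^{2x_\ell}$. Its terms with $x_\ell<4$ total at most $e^8\P(\omega\in S)$. Terms with $x_\ell\ge4$ occur for at most $3k$ coordinates. By \eqref{eq:labels} they total at most $\sum_{x_\ell\ge4}e^{2x_\ell-x_\ell^2/4}$, which is bounded because the $x_\ell$ are dyadic. As $\E|S|\le3k+n\alpha\le4k$, there is an absolute constant $C_0$ with
\[
\sum_\omega\E[Z_\omega^2e^{t_0|Z_\omega|}]\le C_0k\sigma^2 .
\]
The inequality $e^z\le1+z+z^2e^{|z|}$ now gives $\E\exp(t\sum_\omega Z_\omega)\le\exp(C_0t^2k\sigma^2)$ for $|t|\le t_0$.

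Take $|t|=8u/(\varepsilon k\mu)$. This is at most $t_0$ because $c_1\le\varepsilon/8$ and $u\le k$. Choose $c_1$ so small that $C_0t^2k\sigma^2=64C_0c_1^2u/\varepsilon^2\le u$. Then
\begin{equation}\label{eq:noise}
\P\Big(\Big|\sum_\omega Z_\omega\Big|>\varepsilon k\mu\Big)\le2e^{-7u}.
\end{equation}

\medskip\noindent\emph{Cost.} Only levels $\ell\le L$ with $a_\ell<1$ make queries, and there are $\lesssim\Lambda$ of them. Gate $\ell$ is run with probability $q_\ell\P(J_\omega\le\ell)$, on an event independent of its own data. Also $q_\ell a_\ell^{-2}\le\sigma^{-2}$. The expected cost has three parts.
\begin{itemize}
\item By Lemma~\ref{lem:gate}(ii), the gates with $|y_\omega|\le a_\ell$ cost $\lesssim n\Lambda/\sigma^2$ in total.
\item Gates with $|y_\omega|>a_\ell$ occur for at most $3k$ coordinates. For each of these coordinates, \eqref{eq:labels} gives $\sum_{\ell\le L:\,a_\ell<|y_\omega|}\P(J_\omega\le\ell)\lesssim1$. By Lemma~\ref{lem:gate}(i), these gates cost $\lesssim k(\log(1/\alpha)+\Lambda)/\sigma^2\lesssim n\Lambda/\sigma^2$.
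\item The final averages cost at most $2n/\sigma^2$, since $q_\ell\lceil b_\ell^{-2}\rceil\le2/\sigma^2$ when $a_\ell<1$.
\end{itemize}
The costs of different coordinates are independent. Since $\sigma\ge c_1\mu$, each is always
\[
\lesssim\sum_{\ell\ge0}4^{-\ell}\mu^{-2}(\log(1/\alpha)+\ell)\lesssim\frac{n}{k\mu^2}\lesssim\frac{n}{u\sigma^2}.
\]
By \eqref{eq:chernoff}, for a suitable $C'=C'(\kappa)$ the total cost exceeds $C'n\Lambda/\sigma^2$ with probability at most $e^{-7u}$. We abort and return $0$ if this cap would be exceeded, which gives the stated cost for every $y$. Combining this with \eqref{eq:selection} and \eqref{eq:noise}, we find that \eqref{eq:sum} fails with probability at most $4e^{-7u}\le e^{-4u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Write $T=T_{i,j}$ and $V=\max\{\eta/4,T\}$. Every discrepancy outside the largest $2k$ has magnitude at most $T/k\le1$.

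\medskip\noindent\emph{Choosing a threshold.} Let $\lambda_g=(1+\varepsilon)^g\eta/(4k)$ for $g=0,1,\dots$, up to the first $g$ with $\lambda_g\ge1$. At each level $g$, draw $N_g=\lceil C_1(u+g)n/k\rceil$ coordinates uniformly with replacement and run $\mathrm{Gate}(\lambda_g,\alpha)$ on each. Abort the level if it would use more than $C_2N_g\lambda_g^{-2}$ queries. The level \emph{passes} if it is not aborted and the fraction of acceptances is at most $(2+\varepsilon/2)k/n$. The last level always passes. The total cost is $\lesssim\sum_gN_g\lambda_g^{-2}\lesssim nku/\eta^2$.

Note that $e^{-K}\le\varepsilon/12$. If $\nu(\lambda_g)\le2k$, a draw is accepted with probability at most $(2+\varepsilon/4)k/n$. In this case its expected cost is $\lesssim\lambda_g^{-2}(1+\frac kn\log\frac1\alpha)\lesssim\lambda_g^{-2}$, and its maximal cost is $\lesssim\lambda_g^{-2}n/k$. If instead $\nu(\lambda_{g+1})>(2+\varepsilon)k$, a draw is accepted with probability at least $(1-e^{-K})(2+\varepsilon)k/n\ge(2+3\varepsilon/4)k/n$.

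Apply the binomial Chernoff bound and \eqref{eq:chernoff}, with $C_1$ and $C_2$ large in terms of $\kappa$. Except with probability $e^{-u-g-3}$, level $g$ passes in the first case and does not pass in the second. Let $\lambda=\lambda_{g+1}$, where $g$ is the lowest passing level. With probability at least $1-e^{-u}/4$,
\begin{equation}\label{eq:lambda}
\nu(\lambda)\le(2+\varepsilon)k,\qquad k\lambda\le(1+\varepsilon)^2V .
\end{equation}
The second bound holds because the first level with $\lambda_g\ge T/k$ has $\nu(\lambda_g)\le2k$.

\medskip\noindent\emph{Averaging over nearby thresholds.} Put $\mu_s=(1+\zeta)^s\lambda$. Then $\mu_s\le(1+2\varepsilon)\lambda\le2\lambda$ for $s\le1/\varepsilon$. Apply Lemma~\ref{lem:sum} at $\mu_0,\dots,\mu_{1/\varepsilon-1}$ with confidence parameter $u+\log(4/\varepsilon)$, and let $\bar F$ be the average of the outputs. Since $\mu_s\ge\eta/(4k)$ and $\min\{k/u,4k/\eta\}\le5k/(u+\eta)$, this always costs $\lesssim uf_u(\eta)$.

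Suppose that \eqref{eq:lambda} holds and that all these calls succeed. The intervals $(\mu_s,\mu_{s+1})$ are disjoint. Together they contain at most $3k$ of the magnitudes $|y_\omega|$, each at most $2\lambda$. Averaging \eqref{eq:sum} therefore gives
\[
\Big|\bar F-\varepsilon\sum_{s<1/\varepsilon}F(\mu_s)\Big|\le4\varepsilon k\lambda+6\varepsilon k\lambda=10\varepsilon k\lambda .
\]
If $\nu(\mu_s)\le k$, then $F(\mu_s)$ is obtained from $\sum_{\omega\in\Omega}y_\omega$ by dropping at most $k$ terms, each of magnitude at most $\mu_s$. Otherwise it is obtained by adding at most $(1+\varepsilon)k$ terms, of total magnitude at most $T+\varepsilon k\cdot T/k$. In both cases the two sums differ by at most $\max\{k\mu_s,(1+\varepsilon)T\}\le(1+2\varepsilon)(1+\varepsilon)^2V$. Hence
\[
\Big|\bar F-\sum_{\omega\in\Omega}y_\omega\Big|\le(1+12\varepsilon)(1+\varepsilon)^2V\le(1+\kappa)T+\eta/2 .
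\]
Finally, estimate $2p_{i,j}-1$ to within $\eta/2$ from $\lceil8(u+3)/\eta^2\rceil$ duels between $i$ and $j$, or by $0$ if $\eta\ge2$. Let $\widehat D$ be the sum of this estimate and $\bar F$. Each of the three stages fails with probability at most $e^{-u}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Steps 1 to 4 concern a single run $\mathrm{PE}(\delta,v)$.

\medskip\noindent\textbf{Step 1: Properties of the test.}
Since $f_{11v}\le f_v$, every call to $W_r$ uses $\lesssim v2^r$ duels. With probability at least $1-2e^{-11v}\ge1-e^{-10v}$, both $|\widehat s-(s_i-s_j)|\le\epsilon_r$ and the conclusion of Proposition~\ref{prop:est} hold. Call the test \emph{accurate} in that case. For a sparse arm $j$ we have $(1+\kappa)T_{1,j}\le(1+\kappa)\gamma D_j\le(1-\kappa)D_j$.

An accurate test $W_r(j,1)$ returns $0$, for every $r$ and every $j>1$. Indeed, $\widehat s\le\epsilon_r-\Delta_j<\epsilon_r$, so the first rule does not apply. If $j$ is sparse, then $\widehat D\le\eta_r-\kappa D_j<\eta_r$. If not, then $\Delta_j\ge R$, and $2\epsilon_r<R$ forces $\widehat s<-\epsilon_r$. So the second rule does not apply either.

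In an accurate test $W_r(1,j)$ we have $\widehat s\ge\Delta_j-\epsilon_r$, and for sparse $j$ also $\widehat D\ge\kappa D_j-\eta_r$. The test thus returns $1$ if $2^r>4\Delta_j^{-2}$, or if $j$ is sparse and $2^r>\max\{4R^{-2},f_v(\kappa D_j/2)\}$. Let $r_j\ge1$ be the first round in which one of these conditions holds. It then holds in all later rounds, and $2^{r_j}\lesssim h_j(v)$.

\medskip\noindent\textbf{Step 2: The winner is retained.}
To remove arm $1$ in round $r$, more than half of the $100m_r$ fresh tests $W_r(i_r,1)$ must be inaccurate. Whatever the pivot, this has probability at most $2^{100m_r}e^{-500vm_r}\le(\delta/(2r^2))^2$. So arm $1$ is ever removed with probability at most $\delta/4$.

\medskip\noindent\textbf{Step 3: The active set shrinks.}
Let $M_r=|A_r|-1$, with $M_r=0$ after the run stops, and let $n_r=\#\{j>1:r_j>r\}$. Condition on the past at the start of round $r$, and suppose that $1\in A_r$. We claim that, with probability at least $1-e^{-7m_r}$,
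\begin{equation}\label{eq:shrink}
M_{r+1}\le200n_r+M_r/8 .
\end{equation}
This is trivial if $M_r\le200n_r$, so assume otherwise.

By Step 1, a pull of arm $1$ has mean at least $1-1/200-e^{-10}$. Except with probability $e^{-10m_r}$, a pull of the pivot then has mean at least $1-1/100-e^{-10}\ge63/64$. In that case at most $M_r/16$ arms $j\in A_r\setminus\{i_r\}$ have $\P(W_r(i_r,j)=1)<3/4$. By Hoeffding's inequality, each of the others survives with probability at most $e^{-12m_r}$. By Markov's inequality, more than $M_r/16$ of them survive with probability at most $16e^{-12m_r}$. Since $17e^{-10m_r}\le e^{-7m_r}$, the claim follows.

\medskip\noindent\textbf{Step 4: Sample complexity of one run.}
Put $w_r=2^r\log(2r^2/\delta)$. Then $2w_r\le w_{r+1}\le3w_r$, because $\delta\le1/10$. Round $r$ makes $O(M_rm_r)$ tests, and $vm_r\le2\log(2r^2/\delta)$. So it uses $\lesssim M_rw_r$ duels.

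Suppose that nonnegative numbers $x_r$ satisfy $x_1\le n_0=n-1$ and $x_{r+1}\le200n_r+x_r/4$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\sum_{r\ge1}x_rw_r\le200\sum_{s\ge0}n_sw_{s+1}\sum_{t\ge0}\Big(\frac34\Big)^t=800\sum_{j>1}\sum_{r=1}^{r_j}w_r\le1600\sum_{j>1}w_{r_j}\lesssim H(v).
\end{equation}

First let $v=1$. Then $\sum_re^{-7m_r}\le\delta/4$. With probability at least $1-\delta/2$, arm $1$ is retained and \eqref{eq:shrink} holds in every round. On this event, \eqref{eq:unroll} with $x_r=M_r$ shows that the run returns arm $1$ after $\lesssim H(1)$ duels.

For general $v$, take $x_r=\E[M_r\1_{1\in A_r}]$. Since always $M_{r+1}\le M_r$, Step 3 gives $x_{r+1}\le200n_r+(1/8+e^{-7})x_r$. By \eqref{eq:unroll}, the rounds that begin with arm $1$ active use $\lesssim H(v)$ duels in expectation. Markov's inequality and Step 2 show that, with probability at least $9/10$, the run stops after $\lesssim H(v)$ duels.

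\medskip\noindent\textbf{Step 5: Interleaving.}
By Step 2, the probability that some run $i\ge1$ removes arm $1$ is at most $\sum_{i\ge1}2^{-i}\delta/4=\delta/4$. Run $0$ receives every second duel. Together with Step 4 for $v=1$, this proves (a).

Put $u=\log(1/\delta)$. Replacing $\delta$ by $2^{-i}\delta$ while keeping $v=u$ multiplies $H(u)$ by at most $1+i$. So, independently for each $i\ge1$, run $i$ stops after $\lesssim iH(u)$ of its own duels with probability at least $9/10$. Considering the first $i$ for which this happens, we obtain
\[
\E_P[\tau]\lesssim\sum_{i\ge1}10^{1-i}\,2^{i+1}\,i\,H(u)\lesssim H(u),
\]
which is (b).
\end{proof}

\end{document}
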